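# Tight Approximations for Ground-Set-Cost Budgeted Maximum Coverage on Graphs and Bounded-Degree Hypergraphs

Claude

*Autonomous unpublished manuscript*

## Abstract

In the ground-set-cost budgeted maximum coverage problem, the vertices of a hypergraph carry non-negative costs and profits. One seeks hyperedges whose union has maximum profit and costs no more than a given budget. Van Heuven van Staereling, de Keijzer and Schäfer gave a $(1-1/\sqrt e)/2$-approximation for graphs and a $(1-\varepsilon)/(2d^2)$-approximation for hypergraphs of maximum degree $d$. We improve both results with deterministic algorithms. (i.) For graphs with $n$ vertices and $m$ edges, we attain the factor $1-1/e$, with no $\varepsilon$-loss, in time $\mathcal O(nm^5)$. By a known hardness result, no larger constant is possible unless $P=NP$. (ii.) For graphs and every fixed $\varepsilon>0$, we attain $1-1/e-\varepsilon$ in time $\mathcal O(m\log^3 n)$. (iii.) For hypergraphs of maximum degree $d\ge2$, we attain $1/d$ in polynomial time. Assuming the Small Set Expansion Hypothesis, we show that any larger constant is NP-hard to achieve, for every fixed $d\ge 2$.

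**Keywords** Maximum coverage problem · Approximation algorithms · Neighbour knapsack · Hypergraphs · Small set expansion

## 1 Introduction

An instance of the *ground-set-cost budgeted maximum coverage problem (GBMC)* consists of a hypergraph $G=(V,E)$, costs and profits $c,p:V\to\mathbb Q_{\ge0}$, and a budget $B\ge 0$. The cost $c(T)$ and profit $p(T)$ of a set $T\subseteq E$ are those of the covered vertex set $\cup T$. The task is to maximize $p(T)$ subject to $c(T)\le B$.

Van Heuven van Staereling, de Keijzer and Schäfer [1] introduced GBMC as a model of bidding in sponsored search auctions. Their main theorem gives the factor $(1-1/\sqrt e)/2\approx0.197$ when $G$ is a graph. They also show that hyperedges of size three already rule out a constant factor, assuming the exponential time hypothesis. In this paper we determine the best possible constant for graphs: it is $1-1/e\approx0.632$, and it is attained.

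When costs are paid per hyperedge, Khuller, Moss and Naor [4] obtain $1-1/e$ by guessing a few hyperedges of an optimal solution and continuing greedily. This does not work for GBMC, even on graphs.

**Example 1** Take $r\ge 2$ disjoint stars. Each has a centre of cost $r$ and profit $0$, and $r^2$ leaves of cost $0$ and profit $1$. Add $r^2$ isolated edges, each of total cost $1$ and total profit $1$, and let $B=r^2$. The stars form a solution of profit $r^3$. Now guess any $t$ edges and then add edges in order of marginal profit per marginal cost. This completes at most $t$ stars and spends the remaining budget on isolated edges. The profit is at most $(t+1)r^2$.

The greedy step must therefore handle whole stars. But there may be exponentially many stars, so they cannot be guessed. Borradaile, Heeringa and Wilfong [2, Section 2.1.1] identify this as the obstacle to using enumeration. We show that it suffices to guess four *edges*. After the centre of a star has been bought, its leaves behave like knapsack items. The greedy algorithm recovers their full profit, possibly on other vertices, and this surplus pays for the loss incurred when the budget runs out.

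**Our Contributions** We prove the following results.

1. For graphs, we give a $(1-1/e)$-approximation algorithm with running time $\mathcal O(nm^5)$ (Section 2).
2. For graphs and $\varepsilon\in(0,1/2)$, we give a $(1-1/e-\varepsilon)$-approximation algorithm with running time $(1/\varepsilon)^{\mathcal O(1/\varepsilon^3)}m\log^3n$ (Section 3).
3. For hypergraphs in which each vertex lies in at most $d$ hyperedges, where $d\ge2$, we give a polynomial-time $1/d$-approximation algorithm (Section 4). The factor in [1] is $(1-\varepsilon)/(2d^2)$.

In Section 5 we show that the factor $1/d$ is tight for every fixed $d\ge2$ under the Small Set Expansion Hypothesis.

**Related Work** GBMC on graphs is equivalent to the undirected *1-neighbour knapsack problem* of [2]. (That problem also allows isolated vertices to be selected, which is modelled by giving each one a neighbour of zero cost and profit.) The algorithm of [2] has factor $\frac{1-\varepsilon}2(1-e^{-(1-\varepsilon)})$, which tends to about $0.316$. This is the best guarantee that we have seen stated for the problem.

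A better one can be deduced from the $(1-1/e-\varepsilon)$-approximation of Cohen and Katzir [5] for generalized maximum coverage. In that problem, bins have opening costs, and the cost and profit of an element depend on the bin it is assigned to. Create a bin of cost $c(z)+c(u)$ for each ordered pair $(z,u)$ of adjacent vertices. In this bin, $z$ and $u$ are free, the other neighbours of $z$ keep their costs, and all these vertices keep their profits. The remaining vertices have profit zero. By the star partition recalled below, this reduction preserves approximation factors. Contribution 1 removes the $\varepsilon$ from the resulting bound, and Contribution 2 achieves that bound in nearly linear time.

Stars are the basic objects in both [1] and [2], and [1] already searches for a good star by sorting neighbours. Setting aside the most expensive part of an optimal solution is an idea from the analysis of submodular knapsack algorithms; see [6, 7]. Section 3 follows the scheme of Badanidiyuru and Vondrák [8] and Ene and Nguyen [9], who guess the marginal values of valuable items. Their algorithms scan an explicit list of items, so the additional work here lies in searching the stars implicitly.

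Set-union knapsack is the special case of GBMC in which only vertices of degree one have profit. Arulselvan [10] obtains the factor $1-e^{-1/d}<1/d$ for it. Gandhi and Kortsarz [11] obtain $1/2$ for a special case with $d=2$, together with matching hardness under the Small Set Expansion Hypothesis. Sections 4 and 5 extend these two bounds of [11] to GBMC and to all $d\ge2$.

**Preliminaries** We write $[a]=\{1,\dots,a\}$, $n=|V|$, $m=|E|$, and $OPT$ for the optimal profit. We assume that every vertex lies in some hyperedge. Running times count arithmetic operations and comparisons; all numbers that occur have polynomial length. For $w:V\to\mathbb Q_{\ge 0}$ and $U\subseteq V$, let $w(U)=\sum_{v\in U}w(v)$. Let $w_U$ be the function that is zero on $U$ and equals $w$ elsewhere.

Suppose that $G$ is a graph. A vertex set is *supported* if each of its members has a neighbour in the set. The supported sets are exactly the sets $\cup T$ with $T\subseteq E$, so we treat them as the solutions. A *star* is a vertex set $\{z\}\cup L$, where $z$ is the *centre* and $L$ is a non-empty set of neighbours of $z$, the *leaves*. Every supported set $U$ can be partitioned into stars [1, 2]: take the components of an inclusion-minimal edge set $T$ with $\cup T=U$.

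The following bound is derived in [2, Theorem 6] from Feige's theorem [3].

**Theorem 1** ([2]) *Unless $P=NP$, there is no polynomial-time $(1-1/e+\varepsilon)$-approximation algorithm for GBMC on graphs, for any constant $\varepsilon>0$.*

## 2 GBMC on Graphs

Our main result matches Theorem 1.

**Theorem 2** *GBMC on graphs has a deterministic $(1-1/e)$-approximation algorithm that runs in time $\mathcal O(nm^5)$.*

In Section 2.1 we analyse a greedy algorithm that starts from a given supported set. In Section 2.2 we show that four edges provide a good starting set.

### 2.1 A Greedy Algorithm on Canonical Stars

Let $c,w:V\to\mathbb Q_{\ge0}$ be arbitrary costs and weights. The *price* of a vertex set $S$ with $w(S)>0$ is $c(S)/w(S)$. We need a standard fact about fractional knapsack.

**Lemma 3** *Let $Q$ be a list of vertices of positive weight, sorted by non-decreasing price, and let $L\subseteq Q$. If $P$ is a prefix of $Q$ whose last vertex has price $\rho$, then*
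$$c(P)-c(L)\le\rho\,(w(P)-w(L)).$$
*In particular, every prefix $P$ with $w(P)\le w(L)$ satisfies $c(P)\le c(L)$.*

*Proof* The quantity $c(v)-\rho w(v)$ is non-positive on $P$ and non-negative on $Q\setminus P$. Hence $P$ minimizes its sum over all subsets of $Q$. $\square$

**Definition 1** (canonical stars) Let $W\subseteq V$ and $z\in W$. List the neighbours of $z$ in $W$ that have positive weight, by non-decreasing price. A star with centre $z$ is *canonical for $(c,w,W)$* if it is an edge inside $W$ or its leaves form a non-empty prefix of this list.

There are at most $2\deg(z)$ canonical stars with centre $z$. The next lemma shows that they are as good as arbitrary stars, provided that we may overshoot by one vertex.

**Lemma 4** *Let $S\subseteq W$ be a star with $w(S)>0$. There are a canonical star $S'$ with the same centre and a vertex $v\in S'$ such that $w(S')>0$, the price of $S'$ is at most that of $S$, and*
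$$c(S'\setminus\{v\})\le c(S),\qquad w(S'\setminus\{v\})\le w(S).$$

*Proof* Let $S=\{z\}\cup L$ have price $\mu$, and let $L^+=\{u\in L:c(u)<\mu w(u)\}$.

If $L^+=\emptyset$, let $v$ be a leaf of maximum weight and let $S'=\{z,v\}\subseteq S$. Then $w(S')>0$ and $c(S')-\mu w(S')\le c(S)-\mu w(S)=0$, as required.

Otherwise, let $P$ be the shortest prefix of the list of $z$ with $w(P)\ge w(L^+)$. Let $v$ be its last vertex, and let $S'=\{z\}\cup P$. The listed vertices of price below $\mu$ form a prefix containing $L^+$, so $v$ has price below $\mu$. Lemma 3 now gives
$$c(P)-\mu w(P)\le c(L^+)-\mu w(L^+)\le c(L)-\mu w(L).$$
Thus $S'$ has price at most $\mu$. Finally, $w(P\setminus\{v\})<w(L^+)$, and so $c(P\setminus\{v\})\le c(L^+)$ by Lemma 3. $\square$

Algorithm $\mathcal A$ takes a supported set $U_0$ with $c(U_0)\le B$ and proceeds as follows.

1. Set $U:=U_0$.
2. Let $R:=B-c(U)$ and $W:=\{v:c_U(v)\le R/2\}$. The *candidates* are the canonical stars $S$ for $(c_U,p_U,W)$ with $p_U(S)>0$ and $c_U(S)\le R$.
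3. If there is no candidate, output $U$. Otherwise add a candidate of minimum price $c_U(S)/p_U(S)$ to $U$ and return to Step 2.

The set $U$ remains supported and within the budget. There are at most $n$ iterations. Each takes time $\mathcal O(m)$ once the adjacency lists are sorted by $c(v)/p(v)$. Lemma 4 gives the following property.

> $(\ast)$ If some star $S$ has $c_U(S)\le R/2$ and $p_U(S)>0$, then $\mathcal A$ does not stop at $U$, and the next price it pays is at most $c_U(S)/p_U(S)$.

The next lemma is the core of the analysis. It guarantees the factor $1$ on one part of a solution and $1-1/e$ on another, although the algorithm knows neither part.

**Lemma 5** *Let $U_0,Y,Z$ be pairwise disjoint. Suppose that every vertex of $Y$ has a neighbour in $U_0$, and that $Z$ is a disjoint union of stars $Z_1,\dots,Z_s$. Suppose further that each vertex of $Y$ and each star $Z_l$ costs at most $\gamma\ge0$, and that*
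$$c(U_0)+c(Y)+c(Z)+2\gamma\le B.$$
*Then the output of $\mathcal A$ on $U_0$ has profit at least $p(U_0)+p(Y)+(1-1/e)\,p(Z)$.*

*Proof* Let $U_0\subset\dots\subset U_r$ be the successive values of $U$. Let $x_j=p(U_j\setminus U_0)$, and let $\mu_j$ be the price paid in iteration $j$. Put $X=p(Y)+(1-1/e)p(Z)$, and suppose for contradiction that $x_r<X$.

Call an index $j$ *good* if $c(U_j\setminus U_0)\le c(Y)+c(Z)$. At a good index we have $R\ge2\gamma$. Then $(\ast)$ applies to each $Z_l$, and to each edge between $U_0$ and $Y$, that still contains uncovered profit.

We show by induction that all indices are good. Index $0$ is good. Assume that $0,\dots,i-1$ are good, and consider $j\in[i]$ and $0<t<\mu_j$. By $(\ast)$, every $v\in Y\setminus U_{j-1}$ of positive profit has $c(v)>t\,p(v)$. Also by $(\ast)$, we have $t\,p(Z_l\setminus U_{j-1})\le c(Z_l)$ for every $l$. Therefore
$$X-x_{j-1}\le p(Y\setminus U_{j-1})+p(Z\setminus U_{j-1})-\frac{p(Z)}e\le g_Y(t)+g_Z(t),$$
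where
$$g_Y(t)=\sum_{v\in Y:\ c(v)>t\,p(v)}p(v),\qquad g_Z(t)=\max\Big\{0,\ \min\Big\{p(Z),\frac{c(Z)}t\Big\}-\frac{p(Z)}e\Big\}.$$
For fixed $t$, the disjoint intervals $[x_{j-1},x_j)$ with $j\le i$ and $\mu_j>t$ thus all lie in $[X-g_Y(t)-g_Z(t),\,X)$. It follows that
$$c(U_i\setminus U_0)=\sum_{j\le i}\mu_j(x_j-x_{j-1})=\int_0^\infty\sum_{j\le i:\ \mu_j>t}(x_j-x_{j-1})\,dt\le\int_0^\infty\big(g_Y(t)+g_Z(t)\big)\,dt.$$
Each $v\in Y$ contributes at most $c(v)$ to the integral of $g_Y$. If $p(Z)=0$ or $c(Z)=0$, then $g_Z$ vanishes. Otherwise, with $a=c(Z)/p(Z)$,
$$\int_0^\infty g_Z(t)\,dt=\Big(1-\frac1e\Big)c(Z)+\int_a^{ea}\Big(\frac{c(Z)}t-\frac{p(Z)}e\Big)dt=c(Z).$$
Hence $i$ is good.

In particular, $r$ is good. Since $x_r<X$, some vertex of $Y\cup Z$ with positive profit lies outside $U_r$. By $(\ast)$ the algorithm does not stop at $U_r$, a contradiction. $\square$

### 2.2 Proof of Theorem 2

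To apply Lemma 5 we need $2\gamma$ spare budget. We obtain it by discarding a part $D$ of an optimal solution.

**Lemma 6** *Every optimal supported set $O$ can be partitioned into sets $U_0,Y,Z,D$ such that*

1. *$U_0$ is a union of at most four edges;*
2. *$U_0,Y,Z$ satisfy the hypotheses of Lemma 5 for some $\gamma\ge 0$;*
3. *$p(U_0\cup Y)\ge2p(D)$.*

*Proof* Partition $O$ into stars. We maintain a set $U_0$, initially empty, and a partition of $O\setminus U_0$ into *pieces*, initially these stars. We perform four rounds, stopping early if no piece is left. Each round selects a piece of maximum profit and treats it as follows.

- If the piece is a star, its centre and a most profitable leaf move to $U_0$. Each other leaf becomes a singleton piece.
- If the piece is a singleton, it moves to $U_0$.

Every singleton piece has a neighbour in $U_0$, so the first claim holds. If no piece remains, take $Y=Z=D=\emptyset$ and $\gamma=0$.

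Otherwise, let $D_1$ and $D_2$ be the two most expensive remaining pieces, with $c(D_1)\ge c(D_2)$. Take $D_2=\emptyset$ if only one piece remains. Set $D=D_1\cup D_2$ and $\gamma=c(D_2)$. Let $Y$ be the union of the other singleton pieces, and $Z$ the union of the other star pieces. Each of these pieces costs at most $\gamma$, and $c(D)\ge2\gamma$. This proves the second claim.

For the third claim, let $\theta$ be the largest profit of a remaining piece, so that $p(D_1),p(D_2)\le\theta$. The largest profit of a piece never increases. Hence all four selected pieces had profit at least $\theta$.

We assign pairwise disjoint subsets of $U_0\cup Y$ to the four rounds. Consider a star $S$ of the original partition.

- If at least two rounds took vertices from $S$, assign to each of them the leaf that it moved. The later leaves were selected as pieces, and the first is a most profitable leaf of $S$. So each has profit at least $\theta$.
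- If exactly one round took vertices from $S$, assign $S\setminus D$ to it. If $S\cap D=\emptyset$, this set has profit at least $\theta$. If not, call the set *exceptional*. It contains a most profitable leaf of $S$, so its profit is at least $p(D_i)$ for each singleton $D_i\subseteq S$.

Distinct exceptional sets come from distinct stars, so they can be matched with distinct pieces $D_i$. We can therefore number the assigned sets $A_1,\dots,A_4$ so that $p(A_1)\ge p(D_1)$, $p(A_2)\ge p(D_2)$, and $p(A_3),p(A_4)\ge\theta$. Thus $p(U_0\cup Y)\ge p(D)+2\theta\ge2p(D)$. $\square$

*Proof of Theorem 2* Run $\mathcal A$ from every union of at most four edges that has cost at most $B$, and output the best result. This takes time $\mathcal O(m^4\cdot nm)$. By Lemmas 5 and 6, the profit is at least
$$p(U_0\cup Y)+\Big(1-\frac1e\Big)p(Z)\ \ge\ \frac23\,p(U_0\cup Y\cup D)+\Big(1-\frac1e\Big)p(Z)\ \ge\ \Big(1-\frac1e\Big)OPT,$$
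since $2/3>1-1/e$. $\square$

## 3 GBMC on Graphs in Nearly Linear Time

If we give up an $\varepsilon$ in the factor, we can avoid enumerating edges.

**Theorem 7** *For every $\varepsilon\in(0,1/2)$, GBMC on graphs has a deterministic $(1-1/e-\varepsilon)$-approximation algorithm that runs in time $(1/\varepsilon)^{\mathcal O(1/\varepsilon^3)}m\log^3n$.*

Let $k=\lceil19/\varepsilon\rceil$, and assume that $OPT>0$. If $P$ is the largest profit of an edge of cost at most $B$, then $P\le OPT\le nP$. By trying $\mathcal O(\log n)$ values, we may assume that we know a number $\Lambda$ with $OPT\le\Lambda\le2\,OPT$. Put $\theta=\Lambda/k^2$.

Fix a partition of an optimal supported set $O$ into stars. Let $S_1,\dots,S_q$ be its stars of profit greater than $\theta$, so that $q\le k^2$. Let $Z$ be the union of the other stars. The following two lemmas, proved in Appendix A, supply substitutes for both parts. In each, the input includes a weight function $w$ with $0\le w\le p$.

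**Lemma 8** *In time $k^{\mathcal O(k^3)}m\log n$ one can compute a list of at most $k^3+1$ stars with the following property. For every star $S$ with $w(S)\le\Lambda$, the list contains a star $S'$ with $c(S')\le c(S)$ and $w(S')\ge w(S)-4\theta/k$.*

**Lemma 9** *Given $\tau\in[0,\Lambda]$, and without knowing $Z$, one can compute a supported set $A$ in time $k^{\mathcal O(1)}m\log^2n$ with the following property. If $\tau\le w(Z)$, then $c(A)\le c(Z)/k$ and $w(A)\ge\tau/k-4\theta$.*

Algorithm $\mathcal B$ carries out the following steps for all possible guesses. It outputs the most profitable set of cost at most $B$ that it finds.

1. Guess $q\in\{0,\dots,k^2\}$ and set $w:=p$.
2. For each phase $i=1,\dots,k$:
   - For $j=1,\dots,q$, compute the list of Lemma 8, guess a star $S_{ij}$ in it, and multiply $w$ by $1-1/k$ on $S_{ij}$.
   - Guess $\tau\in\{0,\Lambda/k,2\Lambda/k,\dots,\Lambda\}$, compute a set $A_i$ by Lemma 9, and set $w$ to zero on $A_i$.
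3. For every map $f:[q]\to[k]$, form the supported set $U_f=\bigcup_{i}A_i\cup\bigcup_{j}S_{f(j),j}$.

*Proof of Theorem 7* For each $\Lambda$ there are $k^{\mathcal O(k^3)}$ combinations of guesses and maps. This gives the stated running time.

Consider the run in which $q$ is correct, each $S_{ij}$ is the substitute for $S_j$ given by Lemma 8, and each $\tau$ is the largest allowed value not exceeding the current $w(Z)$. For every $f$,
$$c(U_f)\le k\cdot\frac{c(Z)}k+\sum_jc(S_j)\le B.$$

Let $w_i$ be the weights after phase $i$, with $w_0=p$, and let $\Phi_i=p(V)-w_i(V)$. Weights only decrease. So in phase $i$, the star $S_{ij}$ removes weight at least $w_i(S_j)/k-4\theta/k^2$, and the set $A_i$ removes weight at least $w_i(Z)/k-5\theta$. Summing these bounds gives
$$\Phi_i-\Phi_{i-1}\ge\frac{w_i(O)}k-9\theta\ge\frac{OPT-9\Lambda/k-\Phi_i}{k}.$$
Thus $\Delta_i=OPT-9\Lambda/k-\Phi_i$ satisfies $(1+1/k)\Delta_i\le\Delta_{i-1}$. Since $\Delta_0\le OPT$ and $(1+1/k)^{k+1}\ge e$, we get $\Delta_k\le(1+1/k)OPT/e$. Hence $\Phi_k\ge(1-1/e-19/k)\,OPT$.

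Now choose $f$ uniformly at random. Let $v\notin\bigcup_iA_i$, and let $n_j$ be the number of phases $i$ with $v\in S_{ij}$. Then
$$p(v)\Pr[v\notin U_f]=p(v)\prod_j\Big(1-\frac{n_j}k\Big)\le p(v)\prod_j\Big(1-\frac1k\Big)^{n_j}=w_k(v).$$
The vertices of $\bigcup_iA_i$ are always covered. So $\mathbb E[p(U_f)]\ge\Phi_k$, and some $f$ achieves at least this profit. $\square$

## 4 GBMC with Bounded Degree Vertices

We now allow hyperedges of arbitrary size.

**Theorem 10** *There is a deterministic polynomial-time $1/d$-approximation algorithm for GBMC on hypergraphs of maximum degree at most $d$, where $d\ge2$ is part of the input.*

We first prove the bound up to the profit of one hyperedge.

**Lemma 11** *Suppose that all degrees are at most $d$ and that $p(h)\le\theta$ for all $h\in E$. Then a feasible $T\subseteq E$ with $p(T)\ge OPT/d-\theta$ can be found in polynomial time.*

*Proof* Let $\ell(T)=\sum_{h\in T}p(h)$, so that $\ell(T)/d\le p(T)\le\ell(T)$.

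**Step 1: Finding two nested solutions.** Solve the linear program
$$\max\Big\{\sum_{h\in E}p(h)x_h\ :\ \sum_{v\in V}c(v)y_v\le B,\quad x_h\le y_v\ \ (v\in h),\quad x\in[0,1]^E,\ y\in[0,1]^V\Big\}.$$
Its value is at least $OPT$. For $t$ uniform in $(0,1]$, the set $T_t=\{h:x_h\ge t\}$ satisfies $\mathbb E[\ell(T_t)]\ge OPT$ and $\mathbb E[c(T_t)]\le B$.

The sets $T_t$ form a chain with at most $m+1$ members. Among distributions on this chain with expected cost at most $B$, maximize the expectation of $\ell$. A basic optimal solution uses at most two sets. We obtain $A\subseteq A'\subseteq E$ and $\lambda\in[0,1]$ with
$$(1-\lambda)c(A)+\lambda c(A')\le B,\qquad(1-\lambda)\ell(A)+\lambda\ell(A')\ge OPT.$$
In particular, $c(A)\le B$ and $\ell(A')\ge OPT$. If $c(A')\le B$, output $A'$.

Otherwise, let $f$ be the affine function with $f(c(A))=\ell(A)/d$ and $f(c(A'))=\ell(A')/d$. It is non-decreasing, and the two inequalities above give $f(B)\ge OPT/d$.

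**Step 2: Moving from $A$ towards $A'$.** Starting from $T=A$, we maintain a feasible set $T\subseteq A'$ with $p(T)\ge f(c(T))$. If $p(T)\ge\ell(A')/d$, output $T$. Otherwise, let
$$U=\cup T,\qquad P=\ell(A')/d-p(T)>0,\qquad C=c(A')-c(T)>0.$$
The degree bound gives
$$\sum_{h\in A'\setminus T}p(h\setminus U)=\ell(A')-\sum_{h\in A'}p(h\cap U)\ge dP,\qquad\sum_{h\in A'\setminus T}c(h\setminus U)\le dC.$$
So some $h\in A'\setminus T$ satisfies $p(h\setminus U)\ge sP$, where $s=c(h\setminus U)/C\in[0,1]$. For $T'=T\cup\{h\}$,
$$p(T')\ge(1-s)p(T)+s\,\frac{\ell(A')}d\ge(1-s)f(c(T))+sf(c(A'))=f(c(T')).$$
If $c(T')\le B$, continue with $T'$. Otherwise output $T$, whose profit is at least $p(T')-\theta\ge f(B)-\theta\ge OPT/d-\theta$. The process ends within $m$ iterations. $\square$

*Proof of Theorem 10* For every feasible set $T_0$ of at most two hyperedges, form a residual instance as follows. Let $U=\cup T_0$. Use costs $c_U$, profits $p_U$ and budget $B-c(U)$, and delete all hyperedges $h$ with $p_U(h)>p(U)/2$. Apply Lemma 11 with $\theta=p(U)/2$, and add $T_0$ to the result. Output the best solution obtained.

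An optimal solution with at most two hyperedges is found directly. Otherwise, let $h_1$ be a most profitable hyperedge of an optimal solution $T^*$, and let $h_2\in T^*\setminus\{h_1\}$ maximize $p(h_2\setminus h_1)$. For $U=h_1\cup h_2$ and every $h\in T^*$,
$$p_U(h)\le p(h_2\setminus h_1)\le p(U)/2.$$
Thus no hyperedge of $T^*$ is deleted, and the residual optimum is at least $OPT-p(U)$. Since $d\ge2$, the resulting profit is at least
$$p(U)+\frac{OPT-p(U)}d-\frac{p(U)}2\ge\frac{OPT}d.\qquad\square$$

## 5 Discussion

Theorems 1 and 2 settle the best constant factor for graphs. We now show that Theorem 10 is also tight, under a stronger complexity assumption.

Let $H$ be a regular graph on $N$ nodes, possibly with edge weights. Let $v$ be a uniformly random node and $u$ a random neighbour of $v$, chosen according to the weights. The *expansion* of a node set $S$ is $\Pr[u\notin S\mid v\in S]$. The *Small Set Expansion Hypothesis* [12, 13] states that for every $\eta>0$ there is a $\delta>0$ for which the following cases are NP-hard to distinguish (with $\delta N$ an integer).

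- *Yes:* some set of $\delta N$ nodes has expansion at most $\eta$.
- *No:* every set of $\delta N$ nodes has expansion at least $1-\eta$.

The case $d=2$ of the next statement is due to Gandhi and Kortsarz [11].

**Proposition 12** *Assume the Small Set Expansion Hypothesis. For every fixed $d\ge2$ and $\varepsilon\in(0,1/2]$, it is NP-hard to approximate GBMC within $1/d+\varepsilon$ on hypergraphs of maximum degree at most $d$.*

*Proof* Choose a rational $\eta>0$ with $8d\sqrt\eta<\varepsilon$, and take the corresponding $\delta$. We may assume that $\delta N\ge2$. Let $u_1,\dots,u_d$ be independent random neighbours of the random node $v$.

For each node $a$ of $H$, create a hyperedge $h_a$ with a private vertex of profit $1$ and cost $0$. For each $d$-tuple $(a_1,\dots,a_d)$ of nodes, create a vertex lying in $h_{a_1},\dots,h_{a_d}$. It has profit $0$ and cost $\Pr[(u_1,\dots,u_d)=(a_1,\dots,a_d)]$. Let $B=(1+d\eta)\delta$. This instance has polynomial size and maximum degree at most $d$. Identifying nodes with hyperedges, we have $p(T)=|T|$ and $c(T)=\Pr[\exists i:u_i\in T]$.

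In the Yes case, the promised set $S$ satisfies
$$c(S)\le\Pr[v\in S]+d\Pr[u\in S,\ v\notin S]\le B,$$
because the distribution of $(v,u)$ is symmetric. So $OPT\ge\delta N$.

In the No case, every set $S$ of at most $\delta N$ nodes has $\Pr[u,v\in S]\le\eta\delta$, as we see by enlarging it to size $\delta N$. Let $T$ be feasible with $|T|\le\delta N$. Put $q(v)=\Pr[u\in T\mid v]$ and $T'=\{v:q(v)>\sqrt\eta\}$. Since $\mathbb E[q]\le\delta$, we have $|T'|\le\delta N/\sqrt\eta$.

Split $T$ and $T'$ into blocks of at most $\lfloor\delta N/2\rfloor$ nodes. As $\lfloor\delta N/2\rfloor\ge\delta N/3$, this needs at most $3$ blocks for $T$ and at most $4/\sqrt\eta$ for $T'$. The union of two blocks has at most $\delta N$ nodes, so $\Pr[v\in T',\,u\in T]\le12\sqrt\eta\,\delta$. Therefore
$$\Pr[u_1,u_2\in T]=\mathbb E[q^2]\le\sqrt\eta\,\mathbb E[q]+\Pr[v\in T',\,u\in T]\le13\sqrt\eta\,\delta.$$
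By Bonferroni's inequality, $B\ge c(T)\ge d|T|/N-7d^2\sqrt\eta\,\delta$. This yields
$$|T|\le(1/d+8d\sqrt\eta)\,\delta N<(1/d+\varepsilon)\,\delta N\le\delta N.$$
In particular, no feasible set has exactly $\delta N$ members. Subsets of feasible sets are feasible, so none has more. Hence $OPT<(1/d+\varepsilon)\delta N$, and a $(1/d+\varepsilon)$-approximation distinguishes the two cases. $\square$

We do not know whether the exact factor $1-1/e$ can be attained on graphs in nearly linear time. We also leave open the best factor for uniform vertex costs, a case singled out in [1].

## Appendix A Proofs of Lemmas 8 and 9

*Proof of Lemma 8* Let $\eta=\theta/k=\Lambda/k^3$. Call a vertex *heavy* if $w(v)>\eta$ and *light* if $0<w(v)\le\eta$. The *class* of a heavy vertex is $\lfloor k^3w(v)/\eta\rfloor$.

The *type* of a star consists of the multiset of classes of its heavy leaves and the integer $b=\lfloor w(L)/\eta\rfloor$, where $L$ is its set of light leaves. A star of weight at most $\Lambda$ has at most $k^3$ heavy leaves, each of class at most $k^6$, and it has $b\le k^3$. Such stars therefore have $k^{\mathcal O(k^3)}$ possible types.

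For each such type and each vertex $z$, construct a star with centre $z$ as follows.

1. From each class, take the prescribed number of cheapest heavy neighbours of $z$. Skip this pair of type and vertex if there are too few.
2. Sort the light neighbours by price, and take the longest prefix of weight at most $b\eta$.
3. If no leaf has been taken, take a cheapest neighbour of $z$.

All constructions together take time $k^{\mathcal O(k^3)}m\log n$.

Let $S$ be a star with $w(S)\le\Lambda$, and let $\hat S$ be the star constructed for its type and centre. The leaves from Step 1 cost no more than the heavy leaves of $S$. By Lemma 3, those from Step 2 cost no more than its light leaves. If Step 3 applies, the only leaf of $\hat S$ costs no more than any leaf of $S$. Hence $c(\hat S)\le c(S)$.

The heavy leaves lose weight at most $k^3\cdot\eta/k^3=\eta$ in total. The light neighbours of $z$ weigh at least $b\eta$, so the prefix weighs at least $(b-1)\eta\ge w(L)-2\eta$. Hence $w(\hat S)\ge w(S)-3\eta$.

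For each $j\in\{0,\dots,k^3\}$, put on the list a cheapest constructed star of weight at least $j\eta$, if there is one. For $j=\max\{0,\lfloor w(S)/\eta\rfloor-3\}$, the star $\hat S$ qualifies. The listed star for this $j$ thus has cost at most $c(S)$ and weight at least $w(S)-4\eta$. $\square$

*Proof of Lemma 9* If $\tau=0$, return $\emptyset$. Otherwise let $\kappa=1-1/k$, $\sigma=\kappa^2\tau/k$ and $W=\{v:w(v)\le\theta\}$. Note that $\sigma\ge\tau/k-2\theta$ and $Z\subseteq W$.

A *pass* with parameter $\mu\ge0$ starts from $A=\emptyset$ and visits each $z\in W$ once. At $z$ it looks for a canonical star $S$ for $(c,w_A,W)$ with centre $z$ such that
$$0<w_A(S)\le2\theta\qquad\text{and}\qquad c(S)\le\mu\,w_A(S).$$
If there is one, the pass adds it to $A$. In that case it then adds, one at a time, all neighbours $v\in W\setminus A$ of $z$ with $w(v)>0$ and $c(v)\le\mu w(v)$.

If an addition would raise $w(A)$ above $\sigma$, the pass stops without making it, and we call the pass *successful*. With sorted adjacency lists, a pass takes time $\mathcal O(m)$. The set $A$ is always supported, and after a successful pass
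$$w(A)\ge\sigma-2\theta\ge\tau/k-4\theta,\qquad c(A)\le\mu\sigma.\tag{1}$$

Assume that $\tau\le w(Z)$, and let $\mu_0=c(Z)/(\kappa\tau)$. We claim that every pass with $\mu\ge\mu_0$ succeeds. Consider the final set $A$ of an unsuccessful pass. Let $S$ be a star in the partition of $Z$, with centre $z$, such that $w_A(S)>0$. Then $c(S)>\mu w_A(S)$, for one of two reasons.

- Suppose that no star was found at $z$, when the current set was $A'\subseteq A$. Since $0<w_{A'}(S)\le\theta$, Lemma 4 implies $c(S)>\mu w_{A'}(S)\ge\mu w_A(S)$.
- Otherwise $z\in A$, and every leaf $v\in S\setminus A$ of positive weight has $c(v)>\mu w(v)$.

We also have $w_A(Z)\ge\tau-\sigma\ge\kappa\tau>0$. Summing over the stars gives $c(Z)>\mu\kappa\tau$, that is, $\mu<\mu_0$. This proves the claim.

It remains to find a suitable $\mu$. Let $M$ consist of $0$ and the numbers $c(v)\kappa^{-i}/\tau$ for $v\in V$ and $1\le i\le1+\lceil k\ln n\rceil$. The cost $c(Z)$ lies between the largest vertex cost in $Z$ and $n$ times that cost. So $M$ contains a value $\mu^*\in[\mu_0,\mu_0/\kappa]$.

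Sort $M$. If the pass for its largest value fails, then $\tau>w(Z)$ and we return $\emptyset$. Otherwise, binary search finds a successful $\mu\in M$ that is either the smallest value or has an unsuccessful predecessor. We return the set produced by this pass. When $\tau\le w(Z)$, all values from $\mu^*$ upwards succeed, so $\mu\le\mu^*$. By (1), the returned set has the required weight, and its cost is at most $\mu_0\sigma/\kappa=c(Z)/k$. Sorting and the $\mathcal O(\log|M|)$ passes take time $k^{\mathcal O(1)}m\log^2n$. $\square$
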